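# Exact increments and feedback optimality conditions in mean-field control from a single needle variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central result of Pogodaev and Staritsyn (arXiv:2502.01274): the exact increment formula, Pontryagin's principle and the feedback optimality condition for a terminal-cost problem governed by a nonlocal continuity equation. The assumptions are theirs. The vector field, its first derivatives and the gradient of the cost are bounded and Lipschitz, the controls are generalized controls over a compact set, and the initial measure has a finite second moment. All three statements follow from one needle variation. The proof uses no derivative of the flow, no continuity of the gradient of the super-adjoint in time or measure, and no transport equation on the space of measures. A similar computation gives their feedback condition for Lipschitz flows on metric spaces, under their uniform equidifferentiability hypothesis.

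**Keywords:** Optimal control, Exact increment formulas, Needle variations, Nonlocal continuity equations

## 1 Introduction

Pontryagin's maximum principle (PMP) tests a reference control along its own trajectory. A feedback necessary optimality condition (NOC) tests it along the trajectories of its competitors, so it requires a formula for the cost increment that has no remainder.

Pogodaev and Staritsyn [1] obtained such a formula for nonlocal continuity equations by developing a differential calculus for flows of probability measures. The aim of this note is to show that the classical needle variation suffices.

### 1.1 Main ideas

Let $\bar\Phi$ be the flow of a reference control $\bar u$, and let $\ell$ be the terminal cost. The *super-adjoint* of [1] is the function $\bar{\mathbf p}_t\doteq\ell\circ\bar\Phi_{t,T}$.

The first step is to find its gradient at a fixed time. We pair the usual costate with the difference of two trajectories of $\bar u$. The linear terms cancel. The quadratic remainder is small only in $L^1$, but this is enough because the costate is bounded.

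The second step is to replace a control $u$ by a control $v$ on $[t-h,t]$ and record the change in $\bar{\mathbf p}_t$. Since the needle *ends* at $t$, we differentiate one fixed function at one fixed point. Inserting a constant into $\bar u$ gives the PMP. Inserting $\bar u$ into $u$ gives the left derivative of $t\mapsto\bar{\mathbf p}_t(\mu^u_t)$, whose integral is the exact increment.

### 1.2 Organization of the paper. Contribution and earlier work

Section 2 proves the increment formula of [1, §3.7] and both theorems of that subsection. Section 3 proves the abstract feedback NOC of [1, §4.2.6]. No result of [1] is used.

Feedback NOCs were developed by Dykhta [2], and the exact formula for nonlinear ODEs is in [3]. That formula belongs to the Alekseev–Gröbner family of identities; see [4] for a version with diffusion.

The shortest infinite-dimensional proofs known to us are those of Chertovskih, Pogodaev, Staritsyn and Aguiar [5, 6]. They treat control-affine systems with Fréchet $C^1$ nonlinearities on Banach spaces. The closer one, [6, Proposition 1], already avoids the transport equation by using the composition law of the flow. It steps forward in time, and it relies on the differentiability of the flow and on the joint continuity of its derivative. We remove both ingredients. Those results also do not apply directly to the $L^2$ form of the present problem, since even $\xi\mapsto\sin\xi$ is not Fréchet differentiable on $L^2(0,1)$.

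Our tools are known, and the contribution lies in how they are combined. Needle variations come from [7]. Pairing the costate with a finite difference of trajectories is Rozonoer's device [8]. The passage to random vectors is due to Lions; see [9, Chapter 5], and see [10, 11] for results related to Lemma 2.2, including the use of discrete random vectors. Averboukh and Khlopin [12] proved a mean-field PMP using random vectors, needles and the costate equation (2.5). Hamiltonian forms of the PMP appear in [13, 14], and costates are related to the sensitivity of the value function in [15].

### 1.3 Notations and conventions

We write $I\doteq[0,T]$. The space $\mathcal P_2$ of probability measures on $\mathbb R^n$ with finite second moment carries the Wasserstein distance $W_2$. The scalar product of $L^2_\mu\doteq L^2_\mu(\mathbb R^n;\mathbb R^n)$ is $\langle\cdot,\cdot\rangle_\mu$, and $\sharp$ denotes the pushforward. Matrices carry the operator norm, and products of metric spaces carry the sum of the distances.

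Random vectors are square integrable, with $\|\xi\|\doteq(\mathbb E|\xi|^2)^{1/2}$. Thus
$$W_2(\operatorname{law}\xi,\operatorname{law}\eta)\le\|\xi-\eta\|.$$
Primes mark an independent copy of the random vectors under discussion, and $\mathbb E'$ integrates over this copy only. In Section 2, the constants $C$ and those implicit in $O(\cdot)$ depend only on $n$, $T$ and the number $M$ introduced below.

## 2 Mean-field control setup

Let $U$ be a compact metric space. Let $\mathcal U$ be the set of generalized controls, that is, of measurable families $u=(u_t)_{t\in I}$ of probability measures on $U$. Given $F\colon I\times\mathbb R^n\times\mathcal P_2\times U\to\mathbb R^n$, put
$$F^u_t(x,\mu)\doteq\int_UF_t(x,\mu,\omega)\,du_t(\omega).$$
For a fixed $\vartheta\in\mathcal P_2$, the problem is
$$
\begin{aligned}
&\text{minimize}&&\mathcal I[u]\doteq\ell(\mu^u_T),\qquad u\in\mathcal U,\\
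&\text{subject to}&&\partial_t\mu_t+\operatorname{div}\big(F^u_t(\cdot,\mu_t)\,\mu_t\big)=0,\qquad\mu_0=\vartheta.
\end{aligned}\tag{$P$}
$$
Solutions $\mu^u$ are continuous curves in $\mathcal P_2$ that satisfy the equation in the sense of distributions.

### 2.1 Differentiability in $\mathcal P_2$

A function $\phi\colon\mathcal P_2\to\mathbb R$ is *differentiable* at $\mu$, with *gradient* $\boldsymbol\nabla\phi(\mu)\in L^2_\mu$, if for every $w\in L^2_\mu$
$$\phi\big((\mathrm{id}+\varepsilon w)_\sharp\mu\big)=\phi(\mu)+\varepsilon\langle\boldsymbol\nabla\phi(\mu),w\rangle_\mu+o(\varepsilon),\qquad\varepsilon\to0+.$$
Both this notion and the flat derivative occur in [1], so we allow either.

**Definition 2.1.** A map $G\colon\mathcal P_2\times\mathbb R^n\to\mathbb R^n$ is a *derivative field* of $\phi$ if one of the following holds.

- (a) For every $\mu$, the function $G(\mu,\cdot)$ is the gradient of $\phi$ at $\mu$.
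- (b) We have $G=\nabla_x\frac{\delta\phi}{\delta\mu}$, where $\frac{\delta\phi}{\delta\mu}$ is continuous and, for all compactly supported $\mu,\nu$,
$$\phi(\nu)-\phi(\mu)=\int_0^1\!\!\int\frac{\delta\phi}{\delta\mu}\big((1-r)\mu+r\nu,x\big)\,d(\nu-\mu)(x)\,dr.$$

**Lemma 2.2 (Taylor estimate).** *Let $\phi$ be continuous and have an $M$-Lipschitz derivative field $G$. Then, for any random vectors $\xi,\zeta$ and $\mu\doteq\operatorname{law}\xi$,*
$$\big|\phi(\operatorname{law}(\xi+\zeta))-\phi(\mu)-\mathbb E[G(\mu,\xi)\cdot\zeta]\big|\le2M\|\zeta\|^2.\tag{2.1}$$

**Proof.** Both sides are continuous in $(\xi,\zeta)\in L^2\times L^2$, so we may assume that $(\xi,\zeta)$ takes finitely many values. Put $\xi_\tau\doteq\xi+\tau\zeta$.

In case (a), observe that two distinct affine maps $\tau\mapsto x+\tau z$ agree for at most one $\tau$. Hence, for all but finitely many $\tau$, we have $\zeta=w(\xi_\tau)$ for some function $w$. For these $\tau$,
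$$\operatorname{law}\xi_{\tau\pm\varepsilon}=(\mathrm{id}\pm\varepsilon w)_\sharp\operatorname{law}\xi_\tau,$$
so the continuous function $\tau\mapsto\phi(\operatorname{law}\xi_\tau)$ has derivative $\mathbb E[G(\operatorname{law}\xi_\tau,\xi_\tau)\cdot\zeta]$.

In case (b), put $m_r\doteq(1-r)\mu+r\operatorname{law}\xi_1$. Then
$$\phi(\operatorname{law}\xi_1)-\phi(\mu)=\int_0^1\!\!\int_0^1\mathbb E[G(m_r,\xi_\tau)\cdot\zeta]\,d\tau\,dr.$$
Moving $\xi$ to $\xi_1$ with probability $r$ shows that $W_2(m_r,\mu)\le\|\zeta\|$.

In both cases the increment of $\phi$ is an average of numbers $\mathbb E[G(m,\xi_\tau)\cdot\zeta]$ with $W_2(m,\mu)\le\|\zeta\|$ and $\tau\in[0,1]$. Each of them differs from $\mathbb E[G(\mu,\xi)\cdot\zeta]$ by at most $M\,\mathbb E[(\|\zeta\|+|\zeta|)|\zeta|]\le2M\|\zeta\|^2$. $\square$

### 2.2 Regularity assumptions

> **Assumption (A).**
> - $F$ is measurable in $t$ and continuous in $(x,\mu,\omega)$.
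> - For all $u$ and $t$, the map $F^u_t$ has a Jacobian $DF^u_t(x,\mu)$ in $x$. Its components have derivative fields in $\mu$, which form the rows of a matrix $\mathbf DF^u_t(x,\mu,y)$.
> - $\ell$ is continuous and has a derivative field $\boldsymbol\nabla\ell$.
> - $F^u_t$, $DF^u_t$, $\mathbf DF^u_t$ and $\boldsymbol\nabla\ell$ are bounded by $M$ and $M$-Lipschitz, with $M$ independent of $u$ and $t$.

This covers the hypotheses of [1, §3.5], where $\ell$ is a Lipschitz function of type (b). We assume (A) for the rest of Section 2.

**Remark 2.3 (Measurability).** Both derivatives of $F^u_t$ are measurable in $t$. Indeed, $DF^u_t$ is a limit of difference quotients. So is $\mathbf DF^u_t(x,\mu,y)$ when $y$ is an atom of $\mu$: move only that atom in (2.1). For general $\mu$, pass to the limit from $(1-r)\mu+r\delta_y$ as $r\to0$.

### 2.3 Flows and random paths

For a random vector $\xi$, put $f^u_t(\xi)\doteq F^u_t(\xi,\operatorname{law}\xi)$. Then
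$$|f^u_t(\xi)|\le M,\qquad\|f^u_t(\xi)-f^u_t(\eta)\|\le2M\|\xi-\eta\|.\tag{2.2}$$

We recall why the state equation is well posed. By (2.2) and Picard's theorem, the ODE $\dot X_t=f^u_t(X_t)$, $X_s=\mathrm{id}$, has a unique solution in $L^2_\mu$. Its law solves the continuity equation by the chain rule. Conversely, any solution of the continuity equation solves a linear one with a bounded, spatially Lipschitz field. It is therefore the pushforward of its initial value by the characteristics of that field [16, Proposition 8.1.8], and these characteristics solve the ODE.

We thus have a flow $\Phi^u$ on $\mathcal P_2$, with $\Phi^u_{r,t}\circ\Phi^u_{s,r}=\Phi^u_{s,t}$ and
$$\Phi^u_{s,t}(\mu)=(X_t)_\sharp\mu,\qquad\dot X_t(x)=F^u_t\big(X_t(x),\Phi^u_{s,t}(\mu)\big),\qquad X_s(x)=x.\tag{2.3}$$
If $\operatorname{law}\xi=\mu$, we call $\xi_t\doteq X_t(\xi)$ the *$u$-path from $(s,\xi)$*. It satisfies $\dot\xi_t=f^u_t(\xi_t)$ and has law $\Phi^u_{s,t}(\mu)$.

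We shall use the following expansion, in which again $\mu=\operatorname{law}\xi$:
$$
\begin{gathered}
f^u_t(\xi+\zeta)-f^u_t(\xi)=DF^u_t(\xi,\mu)\,\zeta+\mathbb E'\big[\mathbf DF^u_t(\xi,\mu,\xi')\,\zeta'\big]+R,\\
\mathbb E|R|\le C\|\zeta\|^2.
\end{gathered}\tag{2.4}
$$
To prove it, let $\nu\doteq\operatorname{law}(\xi+\zeta)$. The difference $F^u_t(\xi+\zeta,\nu)-F^u_t(\xi,\nu)$ gives the first term, with an error of at most $M(|\zeta|+\|\zeta\|)|\zeta|$. The difference $F^u_t(\xi,\nu)-F^u_t(\xi,\mu)$ gives the second term, with an error of at most $2\sqrt nM\|\zeta\|^2$. The latter bound is Lemma 2.2, applied to the components of $F^u_t(x,\cdot)$ for each fixed $x$.

### 2.4 Gradient of the super-adjoint

Fix any $\bar u\in\mathcal U$, and mark the associated objects by a bar. Recall that $\bar{\mathbf p}_t\doteq\ell\circ\bar\Phi_{t,T}$.

Given $(s,\mu)$, let $X_t$ be the characteristics (2.3) of $\bar u$, and put
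$$m_t\doteq\bar\Phi_{s,t}(\mu),\qquad a_t(x)\doteq D\bar F_t(X_t(x),m_t),\qquad b_t(x,y)\doteq\mathbf D\bar F_t(X_t(x),m_t,X_t(y)).$$
The *costate* $P=P^{s,\mu}$ is the solution of
$$-\dot P_t(x)=a_t(x)^\top P_t(x)+\int b_t(y,x)^\top P_t(y)\,d\mu(y),\qquad P_T(x)=\boldsymbol\nabla\ell(m_T,X_T(x)).\tag{2.5}$$
In integral form this reads $P=P_T+KP$, where $K$ is a Volterra operator on $C_b([s,T]\times\mathbb R^n;\mathbb R^n)$. Since $|a|,|b|\le M$, the norm of $K^k$ is at most $(2MT)^k/k!$. Hence $P=\sum_kK^kP_T$ is the unique solution in this space, and
$$|P|\le Me^{2MT}.\tag{2.6}$$
Uniqueness holds on every subinterval $[t,T]$ for the same reason.

**Proposition 2.4.** *For any $s\in I$, any random vectors $\xi,\eta$ and $\mu\doteq\operatorname{law}\xi$,*
$$\bar{\mathbf p}_s(\operatorname{law}\eta)-\bar{\mathbf p}_s(\mu)=\mathbb E\big[P^{s,\mu}_s(\xi)\cdot(\eta-\xi)\big]+O\big(\|\eta-\xi\|^2\big).\tag{2.7}$$
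*In particular, $\bar{\mathbf p}_s$ is differentiable at every $\mu$, and $\boldsymbol\nabla\bar{\mathbf p}_s(\mu)=P^{s,\mu}_s$.*

**Proof.** Let $\xi_t$ and $\eta_t$ be the $\bar u$-paths from $(s,\xi)$ and $(s,\eta)$, and put $\zeta_t\doteq\eta_t-\xi_t$. By (2.2) and Grönwall's inequality, $\|\zeta_t\|\le e^{2MT}\|\zeta_s\|$. Therefore (2.4) gives
$$\dot\zeta_t=a_t(\xi)\zeta_t+\mathbb E'[b_t(\xi,\xi')\zeta'_t]+R_t,\qquad\mathbb E|R_t|\le C\|\zeta_s\|^2.$$
Combining this with (2.5), we get
$$\frac d{dt}\big(P_t(\xi)\cdot\zeta_t\big)=P_t(\xi)\cdot R_t+\mathbb E'\big[P_t(\xi)\cdot b_t(\xi,\xi')\zeta'_t-P_t(\xi')\cdot b_t(\xi',\xi)\zeta_t\big].$$
The expression in square brackets is integrable and changes sign when the two copies are exchanged, so its full expectation is zero. Integrating over $[s,T]$ and using (2.6), we obtain
$$\mathbb E[P_T(\xi)\cdot\zeta_T]=\mathbb E[P_s(\xi)\cdot\zeta_s]+O(\|\zeta_s\|^2).$$
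The left-hand side of (2.7) equals $\ell(\operatorname{law}\eta_T)-\ell(\operatorname{law}\xi_T)$. By Lemma 2.2, this is $\mathbb E[P_T(\xi)\cdot\zeta_T]+O(\|\zeta_s\|^2)$, which proves (2.7). For the last assertion, take $\eta=\xi+\varepsilon w(\xi)$. $\square$

### 2.5 Needle variation

For a probability measure $\upsilon$ on $U$, put
$$\bar H_t(\mu,\upsilon)\doteq\int_U\big\langle\boldsymbol\nabla\bar{\mathbf p}_t(\mu),F_t(\cdot,\mu,\omega)\big\rangle_\mu\,d\upsilon(\omega).$$
The integrand is continuous in $\omega$ by dominated convergence, and
$$\bar H_t(\mu,\upsilon)\ge\min_{\omega\in U}\bar H_t(\mu,\delta_\omega).\tag{2.8}$$
For $u,v\in\mathcal U$ and $0<h\le t\le T$, the effect of inserting $v$ into $u$ on $[t-h,t]$ is measured by
$$N^{u,v}_t(h)\doteq\bar{\mathbf p}_t\big(\Phi^v_{t-h,t}(\mu^u_{t-h})\big)-\bar{\mathbf p}_t(\mu^u_t).$$

**Lemma 2.5.** *We have $|N^{u,v}_t(h)|\le Ch$ for all such $t,h$. Moreover, for a.a. $t\in I$,*
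$$\lim_{h\to0+}\frac{N^{u,v}_t(h)}h=\bar H_t(\mu^u_t,v_t)-\bar H_t(\mu^u_t,u_t).$$

**Proof.** Work on the probability space $(\mathbb R^n,\vartheta)$. Let $\xi_r$ be the $u$-path from $(0,\mathrm{id})$, and put
$$g_r\doteq f^v_r(\xi_r)-f^u_r(\xi_r).$$
This is a bounded measurable function of $r$ with values in the separable space $L^2_\vartheta$. It does not depend on $t$ or $h$.

Let $\eta_r$ be the $v$-path from $(t-h,\xi_{t-h})$. By (2.2), we have $|\eta_r-\xi_r|\le2Mh$ on $[t-h,t]$, and so
$$\Big\|\eta_t-\xi_t-\int_{t-h}^tg_r\,dr\Big\|=\Big\|\int_{t-h}^t\big(f^v_r(\eta_r)-f^v_r(\xi_r)\big)\,dr\Big\|\le4M^2h^2.$$
Proposition 2.4 at time $t$, together with (2.6), now yields
$$N^{u,v}_t(h)=\mathbb E\Big[\boldsymbol\nabla\bar{\mathbf p}_t(\mu^u_t)(\xi_t)\cdot\int_{t-h}^tg_r\,dr\Big]+O(h^2).$$
This gives the bound. Lebesgue's differentiation theorem for Bochner integrals [17, Theorem II.2.9] states that $h^{-1}\int_{t-h}^tg_r\,dr\to g_t$ in $L^2_\vartheta$ for a.a. $t$. The other factor does not depend on $h$, so the limit follows. $\square$

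### 2.6 Exact increment formula and feedback optimality condition

We first insert the reference control into an arbitrary one.

**Theorem 2.6 (Exact increment).** *Under Assumption (A), for all $u,\bar u\in\mathcal U$,*
$$\mathcal I[u]-\mathcal I[\bar u]=\int_I\big(\bar H_t(\mu^u_t,u_t)-\bar H_t(\mu^u_t,\bar u_t)\big)\,dt.\tag{2.9}$$

**Proof.** Put $\varphi(t)\doteq\bar{\mathbf p}_t(\mu^u_t)$, so that $\varphi(0)=\mathcal I[\bar u]$ and $\varphi(T)=\mathcal I[u]$. Since $\bar{\mathbf p}_{t-h}=\bar{\mathbf p}_t\circ\bar\Phi_{t-h,t}$, we have
$$\varphi(t)-\varphi(t-h)=-N^{u,\bar u}_t(h).$$
By Lemma 2.5, $\varphi$ is Lipschitz, and its derivative equals the integrand of (2.9) almost everywhere. $\square$

**Theorem 2.7 (Feedback NOC).** *Assume (A), and let $\bar u$ be optimal for $(P)$. Let $u\in\mathcal U$ satisfy*
$$\bar H_t(\mu^u_t,u_t)=\min_{\omega\in U}\bar H_t(\mu^u_t,\delta_\omega)\quad\text{for a.a. }t\in I.$$
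*Then $\bar H_t(\mu^u_t,u_t)=\bar H_t(\mu^u_t,\bar u_t)$ for a.a. $t\in I$, and $\mathcal I[u]=\mathcal I[\bar u]$.*

**Proof.** The integrand of (2.9) is nonpositive by (2.8), and its integral is nonnegative by optimality. Both therefore vanish. $\square$

### 2.7 1-variation and PMP

We now insert a constant control into the reference one. As in [1], the result is stated through the Hamiltonian
$$\mathcal H_t(\gamma)\doteq\iint y\cdot\bar F_t(x,\pi^1_\sharp\gamma)\,d\gamma(x,y),\qquad\gamma\in\mathcal P_2(\mathbb R^n\times\mathbb R^n).$$
Here $\pi^1(x,y)\doteq x$. We also write $\mathbb J(a,b)\doteq(b,-a)$. The barycentric projection $\mathcal B(\gamma)(x)$ is the conditional mean of $y$ given $x$ under $\gamma$.

**Theorem 2.8 (PMP).** *Assume (A). For every $\bar u\in\mathcal U$, the Hamiltonian system*
$$\partial_t\gamma_t+\operatorname{div}\big(\mathbb J\boldsymbol\nabla\mathcal H_t(\gamma_t)\,\gamma_t\big)=0,\qquad\gamma_T=\big(\mathrm{id},\boldsymbol\nabla\ell(\bar\mu_T,\cdot)\big)_\sharp\bar\mu_T,\tag{2.10}$$
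*has a solution $\bar\gamma$ with $\pi^1_\sharp\bar\gamma_t=\bar\mu_t$ and $\bar p_t\doteq\mathcal B(\bar\gamma_t)=\boldsymbol\nabla\bar{\mathbf p}_t(\bar\mu_t)$ for all $t$. If $\bar u$ is optimal, then, for a.a. $t\in I$,*
$$\big\langle\bar p_t,\bar F_t(\cdot,\bar\mu_t)\big\rangle_{\bar\mu_t}=\min_{\omega\in U}\big\langle\bar p_t,F_t(\cdot,\bar\mu_t,\omega)\big\rangle_{\bar\mu_t}.$$

**Proof. 1.** We check that (2.10) is satisfied by the law of the state and costate. Let $\gamma=\operatorname{law}(\xi,\psi)$ with $\psi$ bounded, and let $\mu=\operatorname{law}\xi$. Expand $\mathbb E[(\psi+\varepsilon\chi)\cdot\bar f_t(\xi+\varepsilon\zeta)]$ up to $O(\varepsilon^2)$, for fixed $\zeta,\chi$, by (2.2) and (2.4). This shows that
$$\boldsymbol\nabla\mathcal H_t(\gamma)(x,y)=\Big(D\bar F_t(x,\mu)^\top y+\iint\mathbf D\bar F_t(x',\mu,x)^\top y'\,d\gamma(x',y'),\ \ \bar F_t(x,\mu)\Big).$$
Take $X$ and $P$ for $(s,\mu)=(0,\vartheta)$, and put $\bar\gamma_t\doteq(X_t,P_t)_\sharp\vartheta$. Equations (2.3) and (2.5) say that
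$$(\dot X_t,\dot P_t)=\mathbb J\boldsymbol\nabla\mathcal H_t(\bar\gamma_t)(X_t,P_t).$$
By the chain rule, $\bar\gamma$ solves (2.10).

**2.** Since $\bar\mu_t=(X_t)_\sharp\vartheta$, the function $r\mapsto P^{t,\bar\mu_t}_r\circ X_t$ solves the same problem (2.5) on $[t,T]$ as $P$ does. Uniqueness and Proposition 2.4 give $P_t=\boldsymbol\nabla\bar{\mathbf p}_t(\bar\mu_t)\circ X_t$. Thus
$$\bar\gamma_t=\big(\mathrm{id},\boldsymbol\nabla\bar{\mathbf p}_t(\bar\mu_t)\big)_\sharp\bar\mu_t,$$
which identifies both the first marginal and the barycentric projection.

**3.** Let $\bar u$ be optimal and let $\omega\in U$. Then $N^{\bar u,\delta_\omega}_t(h)$ is the change in $\mathcal I$ caused by replacing $\bar u$ with $\delta_\omega$ on $[t-h,t]$, so it is nonnegative. Lemma 2.5 gives
$$\bar H_t(\bar\mu_t,\bar u_t)\le\bar H_t(\bar\mu_t,\delta_\omega)\quad\text{for a.a. }t.$$
One null set serves for all $\omega$ in a countable dense subset of $U$, and hence, by continuity, for all $\omega\in U$. Together with (2.8), this is the minimum condition. $\square$

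**Remark 2.9 (Classical setup).** In [1, §2], the field does not depend on $\mu$, and the cost is $\int\ell_0\,d\mu$ with $\ell_0\in C^1_c(\mathbb R^n)$. The gradient $\nabla\ell_0$ need not be Lipschitz, but it has a bounded modulus of continuity $\varpi$. The remainder in (2.1) is then at most $\|\varpi(|\zeta|)\|\,\|\zeta\|$, which is uniformly $O(\|\zeta\|)$ and $o(\|\zeta\|)$. The proofs above use no more than this. They therefore also give the increment formula, the PMP and the feedback NOC in that setting.

## 3 Abstract setup

Let $\mathcal X$ be a metric space. Now $\mathcal U$ is a class of functions from $I$ to a set $U$, and each $u\in\mathcal U$ determines a flow $\Phi^u$ on $\mathcal X$. For $\vartheta\in C_b(\mathcal X)'$, define the state and the cost by
$$\langle\mathbf x^u_t,\phi\rangle\doteq\langle\vartheta,\phi\circ\Phi^u_{0,t}\rangle,\qquad\mathcal J[u]\doteq\langle\mathbf x^u_T,\ell\rangle.$$
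This is the linear super-problem of [1]. The nonlinear problem on $\mathcal X$ is the case $\vartheta=\delta_{x_0}$. Fix $\bar u$ and put $\bar{\mathbf p}_t\doteq\ell\circ\bar\Phi_{t,T}$. We need only the following part of the hypotheses of [1, §4], where $\mathfrak L_t(\omega)$ denotes the generator associated with the control value $\omega$.

> **Assumption (B).**
> - $\ell$ is bounded and Lipschitz. For each $v\in\mathcal U$, the map $(t,x)\mapsto\Phi^v_{s,t}(x)$ is Lipschitz, uniformly in $s$.
> - For each $v\in\mathcal U$ and a.a. $t$, the quotients
> $$Q^v_{t,h}\bar{\mathbf p}_s\doteq h^{-1}\big(\bar{\mathbf p}_s\circ\Phi^v_{t,t+h}-\bar{\mathbf p}_s\big)$$
> converge to $\mathfrak L_t(v_t)\bar{\mathbf p}_s$ in $C_b(\mathcal X)$ as $h\to0+$, uniformly in $s\in I$.

The generators are right derivatives, so here we step forward in time. Write $\bar H_t(\mathbf x,\omega)\doteq\langle\mathbf x,\mathfrak L_t(\omega)\bar{\mathbf p}_t\rangle$.

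**Theorem 3.1 (Exact increment and feedback NOC).** *Under Assumption (B), for every $u\in\mathcal U$,*
$$\mathcal J[u]-\mathcal J[\bar u]=\int_I\big(\bar H_t(\mathbf x^u_t,u_t)-\bar H_t(\mathbf x^u_t,\bar u_t)\big)\,dt.$$
*If $\bar u$ is optimal and $u_t$ minimizes $\bar H_t(\mathbf x^u_t,\cdot)$ over $U$ for a.a. $t$, then the integrand vanishes almost everywhere and $\mathcal J[u]=\mathcal J[\bar u]$.*

**Proof. 1.** Let $v\in\{u,\bar u\}$. By the Lipschitz hypotheses, the quotients $Q^v_{t,h}\bar{\mathbf p}_s$ are uniformly bounded. Since
$$\bar{\mathbf p}_t-\bar{\mathbf p}_{t+h}=h\,Q^{\bar u}_{t,h}\bar{\mathbf p}_{t+h},$$
the curve $s\mapsto\bar{\mathbf p}_s$ is continuous in $C_b(\mathcal X)$. So is each curve $s\mapsto Q^v_{t,h}\bar{\mathbf p}_s$ and, for a.a. $t$, their uniform limit as $h\to0+$. Consequently,
$$Q^v_{t,h}\bar{\mathbf p}_{t+h}\to\mathfrak L_t(v_t)\bar{\mathbf p}_t\quad\text{for a.a. }t.$$

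**2.** The function $\varphi(t)\doteq\langle\mathbf x^u_t,\bar{\mathbf p}_t\rangle$ runs from $\mathcal J[\bar u]$ to $\mathcal J[u]$. The composition law gives
$$\frac{\varphi(t+h)-\varphi(t)}h=\big\langle\mathbf x^u_t,\ Q^u_{t,h}\bar{\mathbf p}_{t+h}-Q^{\bar u}_{t,h}\bar{\mathbf p}_{t+h}\big\rangle.$$
The norm of $\mathbf x^u_t$ does not exceed that of $\vartheta$. By Step 1, $\varphi$ is therefore Lipschitz, and its derivative equals the stated integrand almost everywhere. The last assertion follows by the sign argument of Theorem 2.7. $\square$

## 4 Conclusions

The table shows what becomes of each stage of the original mean-field proof.

| Stage in [1] | Counterpart here |
|---|---|
| Derivative of the flow (Proposition 3.10, Appendix E.1) | Only the expansion (2.4) is kept |
| Pullback of covectors (Proposition 3.11, Appendix E.2) | The product rule in Proposition 2.4 |
| Continuity and equicontinuity of the gradient (Proposition 3.15, Appendix E.3) | Not needed |
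| Transport equation on $\mathcal P_2$ (Proposition 3.16) | Not needed |
| Chain rule along trajectories (Proposition 3.17, Appendix E.4) | Lemma 2.5 |
| Passage to the limit in weak variations for the PMP (§3.7) | Lemma 2.5 again |

The paper [1] also contains a second-order expansion for ODEs, an abstract PMP and an existence theorem for comparison controls. These are separate results, which we neither use nor reprove.
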